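\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{cnd}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{Pr}}

\begin{document}
\title{A Dvoretzky--Kiefer--Wolfowitz inequality and a Donsker theorem
for decompounding with arbitrary jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ unit time increments of a compound Poisson process with
unknown drift. Assuming only a known bound $\Lambda\geq1$ on the jump
intensity, we construct an estimator of the distribution function of
the L\'evy measure whose error is a bounded linear image of the error of
the empirical distribution function, up to a remainder of order
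$e^{C\Lambda}(\log n)/n$ in the supremum norm. No moment, smoothness,
support or symmetry condition is placed on the jumps. We deduce an
inequality of Dvoretzky--Kiefer--Wolfowitz type, a strong approximation
at the Koml\'os--Major--Tusn\'ady rate and, letting $\Lambda$ grow
slowly, a Donsker theorem for every compound Poisson process. The
expansion extends to half-spaces in $\R^d.$ When a Brownian component of
unknown volatility $\sigma\leq\Sigma$ is present, with $\Sigma$ known, we
prove a Donsker theorem for the characteristic triplet smoothed by a
Gaussian kernel of any bandwidth $s>\Sigma,$ and show that the root $n$
rate is not uniformly attainable for $0<s<\Sigma.$
\end{abstract}

\section{Introduction}

A L\'evy process of finite jump activity is the sum of a drift, a
Brownian motion and an independent compound Poisson process. Such
processes are standard models in insurance, queueing and finance; for
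their theory see \cite{sato}. If the process is recorded at the times
$0,1,\ldots,n,$ its increments $X_1,\ldots,X_n$ are independent, and
their common law $P$ has the characteristic function $\phi=e^{\psi},$
where
\begin{equation}
\label{lk}
\psi(t)=i\gamma t-\frac12\sigma^2t^2+\int_{\R}(e^{itx}-1)\nu(dx).
\end{equation}
The L\'evy measure $\nu$ has no atom at zero, and its total mass
$\lambda<\infty$ is the jump intensity. The statistical problem is to
recover the characteristic triplet $\theta=(\gamma,\sigma^2,\nu).$ For
$\sigma=0$ it is known as decompounding.

If the jumps could be seen one by one, we would use their empirical
distribution function. Its main properties need no assumption on the
underlying law: the inequality of Dvoretzky, Kiefer and Wolfowitz
\cite{dkw,massart}, Donsker's theorem, and the strong approximation of
Koml\'os, Major and Tusn\'ady \cite{kmt}. In this paper we ask whether
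there is an estimator with the same properties when only the increments
are seen.

The known answers are partial. Buchmann and Gr\"ubel \cite{bugr} treat
positive jumps by inverting a convolution series. They prove a functional
central limit theorem in a supremum norm with an exponentially decaying
weight, which is needed to make the series converge unless $\lambda$ is
small. Nickl and Rei{\ss} \cite{nicklreiss} prove a Donsker theorem away
from the origin. They allow some processes of infinite activity, but
require more than two moments and a regular L\'evy density. The work
closest to ours is that of Coca \cite{coca}, who obtains a Donsker theorem
for decompounding in the unweighted norm. There $\nu$ has a logarithmic
moment and is the sum of a lattice part and a mildly regular absolutely
continuous part. A Bayesian counterpart for smooth periodic densities is
given in \cite{nicklsohl}, and information bounds in \cite{trabs}. These
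are asymptotic results for a fixed process. For estimation of a L\'evy
density under polynomial or logarithmic moment conditions we refer to
\cite{vanes,cocaadapt,duvalkappus}, and for general triplets to
\cite{neumannreiss}.

Our starting point is the paper of Gugushvili \cite{gug}, who estimates
the triplet in \eqref{lk} by the spectral method of \cite{belomestny}.
One of his aims is to weaken moment assumptions. He still needs a second
moment to define the distinguished logarithm of the empirical
characteristic function, and he assumes symmetric jumps to control its
imaginary part uniformly. In his Section~4 he compares the case
$\sigma=0$ with estimation from direct observations, and the case
$\sigma>0$ with Gaussian deconvolution. We give both comparisons a
precise form in which the jump distribution is arbitrary.

Our main result concerns $\sigma=0.$ Let $P_n$ be the empirical measure
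of the increments and $P^{-1}$ the convolution inverse of $P.$ Given a
bound $\lambda\leq\Lambda,$ we construct an estimator $\hat\ell_n$ of
$\ell=\nu-\lambda\delta_0$ such that
\begin{equation*}
\hat\ell_n-\ell=P^{-1}*(P_n-P)+O_{P}\left(\frac{\log n}{n}\right),
\end{equation*}
uniformly over half-lines and over all drifts and all L\'evy measures of
mass at most $\Lambda.$ Since $P^{-1}$ is a finite signed measure, the
three classical properties pass to $\hat\ell_n.$ To our knowledge none of
them was available in this generality. For $\sigma>0$ we obtain a similar
expansion for a Gaussian smoothing of the triplet.

There are two obstacles. First, without a tail condition the empirical
characteristic function is not uniformly accurate on intervals, and one
bad frequency can put its distinguished logarithm on a wrong branch from
there on. We never take this logarithm. Instead we split the exponent
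into its positive and negative jumps, as in the Wiener--Hopf method, and
pass around bad frequencies in the complex plane (Lemma~\ref{loglemma}).
Second, a measure with a uniformly small Fourier transform need not have
a small distribution function. We show that a convolution of two such
measures does have one, with a linear bound (Lemma~\ref{tentlemma}). This
is enough to control the remainder of a Taylor expansion, and for
$\sigma=0$ it removes the need for a bandwidth.

Section~\ref{sec-cp} contains the estimator and the results for
$\sigma=0.$ Section~\ref{sec-bm} adds the Brownian component, and
Section~\ref{sec-lb} gives lower bounds. The proofs are in
Section~\ref{sec-proofs}.

\section{Estimation of $\gamma$ and $\nu$}
\label{sec-cp}

We make one assumption on the jumps.

\begin{cnd}
\label{cndlambda}
The jump intensity satisfies $\lambda\leq\Lambda,$ where $\Lambda\geq1$
is known.
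\end{cnd}

Let $\Theta(\Lambda,\Sigma)$ be the set of all triplets with
$\gamma\in\R,$ $0\leq\sigma\leq\Sigma$ and $\lambda\leq\Lambda.$ In this
section $\Sigma=0.$ Throughout, $n\geq2,$ and $c,C$ are positive absolute
constants that may change from line to line. As $\Lambda\geq1,$ constant
factors can be absorbed in $e^{C\Lambda}.$

For a finite real signed measure $a$ we write $\|a\|$ for its total
variation and $\phi_a(t)=\int e^{itx}a(dx)$ for its Fourier transform.
Put
\begin{equation*}
|a|_K=\sup_{x}|a((-\infty,x])|,\qquad
[a]_p=\sup_{T>0}\left(\frac1{2T}\int_{-T}^T|\phi_a(t)|^pdt\right)^{1/p}.
\end{equation*}
These norms do not depend on the unit of measurement. They satisfy
$[a]_2\leq[a]_4\leq\|a\|$ and
\begin{equation}
\label{norms}
|a*b|_K\leq\|a\|\,|b|_K,\qquad [a*b]_p\leq\|a\|\,[b]_p,\qquad
[a*b]_2\leq[a]_4[b]_4.
\end{equation}
Polynomials and exponentials of measures are taken with respect to
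convolution. With $\ell=\nu-\lambda\delta_0$ we have
\begin{equation*}
P=\delta_\gamma*\exp(\ell),\qquad P^{-1}=\delta_{-\gamma}*\exp(-\ell),
\qquad \|P^{-1}\|\leq e^{2\lambda}.
\end{equation*}
We wish to estimate the function
\begin{equation*}
N(x)=\ell((-\infty,x])=
\begin{cases}
\nu((-\infty,x]), & x<0,\\
-\nu((x,\infty)), & x\geq0.
\end{cases}
\end{equation*}

The construction has two steps. First choose a triplet
$\tilde\theta=(\tilde\gamma,\tilde\sigma^2,\tilde\nu)$ in
$\Theta(\Lambda,\Sigma)$ whose law $\tilde P$ satisfies
\begin{equation}
\label{mindist}
[P_n-\tilde P]_4\leq
\inf_{\theta'\in\Theta(\Lambda,\Sigma)}[P_n-P_{\theta'}]_4+\frac1n.
\end{equation}
The criterion is jointly Borel in the data and the triplet, so a
universally measurable choice exists, see
\cite[Proposition~7.50]{bertsekas}. A tilde will always refer to this
triplet. Minimum distance estimation of a triplet, with another distance,
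was introduced in \cite{neumannreiss}. The minimisation is
infinite-dimensional, and we make no claim about its computational cost.

The second step is a third order version of Le Cam's one-step correction.
Let $L(z)=z-z^2/2+z^3/3$ and define
\begin{equation}
\label{estimator}
\hat\ell_n=\tilde\ell+L(\tilde P^{-1}*P_n-\delta_0),\qquad
\hat N_n(x)=\hat\ell_n((-\infty,x]).
\end{equation}
The corresponding estimators of $\lambda$ and $\nu$ are
$\hat\lambda_n=-\hat\ell_n(\{0\})$ and the signed measure
$\hat\nu_n=\hat\ell_n+\hat\lambda_n\delta_0.$ Both
$|\hat\lambda_n-\lambda|$ and $|\hat\nu_n-\nu|_K$ are at most
$3\|\hat N_n-N\|_\infty.$ The next theorem is our main result.

\begin{thm}
\label{thm-main}
Let $\sigma=0,$ let Condition~\ref{cndlambda} hold, and put
\begin{equation*}
R_n=\hat\ell_n-\ell-P^{-1}*(P_n-P).
\end{equation*}
Then for all $n\geq2$ and $y>0$
\begin{equation*}
\pr\left(|R_n|_K+[R_n]_2>e^{C\Lambda}\,\frac{\log n+y}{n}\right)
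\leq e^{-y}.
\end{equation*}
Moreover, $\pr(\tilde\gamma\neq\gamma)\leq n\exp(-e^{-C\Lambda}n).$
\end{thm}

The bound $\Lambda$ enters only the remainder, while the leading term
depends on the true triplet. Hence $\Lambda$ may be allowed to grow with
$n.$ To state the consequences, let $F$ be the distribution function of
$P,$ let $B$ be a standard Brownian bridge, and set
\begin{equation*}
\mathbb{G}(x)=\int_{\R}B(F(x-z))\,P^{-1}(dz).
\end{equation*}
This is a tight centred Gaussian element of $\ell^\infty(\R),$ being a
continuous linear image of $B.$

\begin{thm}
\label{thm-dkw}
Let $\sigma=0.$
\begin{enumerate}
\item[(i)] Under Condition~\ref{cndlambda}, for all $x,y>0,$
\begin{gather}
\label{dkw1}
\pr\left(\|\hat N_n-N\|_\infty>e^{2\lambda}\sqrt{\frac{y}{2n}}
+e^{C\Lambda}\,\frac{\log n+y}{n}\right)\leq3e^{-y},\\
\label{dkw2}
\pr\bigl(\|\hat N_n-N\|_\infty>x\bigr)\leq3\exp(-e^{-C\Lambda}nx^2).
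\end{gather}
\item[(ii)] Under Condition~\ref{cndlambda}, the sample and a copy
$\mathbb{G}_n$ of $\mathbb{G}$ can be defined on one probability space so
that for all $y>0$
\begin{equation*}
\pr\left(\|\sqrt n(\hat N_n-N)-\mathbb{G}_n\|_\infty>
e^{C\Lambda}\,\frac{\log n+y}{\sqrt n}\right)\leq2e^{-y}.
\end{equation*}
\item[(iii)] Let $\hat N_n$ be computed with $\Lambda=\Lambda_n,$ where
$\Lambda_n\to\infty$ and $\Lambda_n=o(\log n).$ Then for every
$\gamma\in\R$ and every finite L\'evy measure $\nu$ the process
$\sqrt n(\hat N_n-N)$ converges in distribution to $\mathbb{G}$ in
$\ell^\infty(\R).$
\end{enumerate}
\end{thm}

Part (iii) covers singular continuous jump laws, dense sets of atoms and
arbitrarily heavy tails. Efficiency of limits of this form is discussed,
under additional assumptions, in \cite{coca,trabs}; we do not study it
here. Theorem~\ref{thm-main} and Massart's inequality also show that
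\begin{equation*}
\hat N_n\pm e^{2\hat\lambda_n}\sqrt{\log(2/\alpha)/(2n)}
\end{equation*}
is a confidence band of asymptotic level at least $1-\alpha,$ uniformly
over $\Theta(\Lambda,0).$

Like an empirical measure, $\hat\nu_n$ can be smoothed to estimate a
density. The rate below is that of the lower bound stated in
\cite[Theorem~4.2]{gug}. The class there has no tail condition, and the
sharpness of the bound was left open in that paper.

\begin{cor}
\label{cor-density}
Let $\sigma=0,$ let Condition~\ref{cndlambda} hold, and let $\nu$ have a
density $\rho$ with $\int|t|^{2\beta}|\phi_\nu(t)|^2dt\leq K$ for some
$\beta>0.$ Put $T=n^{1/(2\beta+1)}$ and
$\hat\rho_n(x)=(2\pi)^{-1}\int_{-T}^Te^{-itx}\phi_{\hat\nu_n}(t)dt.$ Then
\begin{equation*}
\ex\int_{\R}(\hat\rho_n(x)-\rho(x))^2dx
\leq(e^{C\Lambda}+K)\,n^{-2\beta/(2\beta+1)}.
\end{equation*}
\end{cor}

Finally, consider a compound Poisson process with drift in $\R^d.$ For a
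measure $a$ on $\R^d$ and a unit vector $u,$ let $a^u$ be the image of $a$
under $x\mapsto\langle u,x\rangle.$ Put $|a|_K=\sup_u|a^u|_K$ and
$[a]_p=\sup_u[a^u]_p.$ Thus $|a|_K$ is the supremum of $|a(H)|$ over closed
half-spaces $H.$ The definitions of $\tilde\theta,$ $\hat\ell_n$ and $R_n$
apply unchanged.

\begin{thm}
\label{thm-multi}
For a compound Poisson process with drift in $\R^d$ that satisfies
Condition~\ref{cndlambda}, and all $y>0,$
\begin{equation*}
\pr\left(|R_n|_K>e^{C\Lambda}\,\frac{d\log n+y}{n}\right)\leq e^{-y},
\end{equation*}
where $C$ does not depend on $d.$ In particular,
\begin{equation*}
\ex|\hat\ell_n-\ell|_K\leq Ce^{2\lambda}\sqrt{\frac dn}
+e^{C\Lambda}\,\frac{d\log n}{n}.
\end{equation*}
\end{thm}

\section{Estimation of the smoothed triplet}
\label{sec-bm}

We return to the real line and allow a Brownian component.

\begin{cnd}
\label{cndsigma}
The volatility satisfies $0\leq\sigma\leq\Sigma,$ where $\Sigma>0$ is
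known.
\end{cnd}

Now even a L\'evy density of finite smoothness can only be estimated at a
logarithmic rate, see \cite[Theorem~4.1]{gug}. We show that this loss can
be confined to a final, linear deconvolution step. For $s>0$ let $\Phi_s$
be the distribution function of the centred normal law with variance
$s^2,$ and put
\begin{equation*}
N_s(x)=-\gamma\Phi_s'(x)+\frac{\sigma^2}2\Phi_s''(x)
+\int_{\R}\bigl(\Phi_s(x-z)-\Phi_s(x)\bigr)\nu(dz).
\end{equation*}
This is the distribution function of the signed measure with Fourier
transform $\psi(t)e^{-s^2t^2/2}.$ It is linear in the triplet and
determines it uniquely. For $s>\sigma$ the function
$e^{-s^2t^2/2}/\phi(t)$ is the Fourier transform of a measure $Q_s,$ the
convolution of $\exp(-\ell)$ with a normal law. Hence
$\|Q_s\|\leq e^{2\lambda}.$

Take $\tilde\theta$ from \eqref{mindist} and put
$g=\phi_{P_n}/\tilde\phi-1.$ Fix once and for all an even smooth function
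$\chi:\R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside
$[-1/2,1/2].$ On bounded intervals $1/\tilde\phi$ agrees with the Fourier
transform of a finite measure. So there is a finite signed measure $a_n$
with
\begin{equation*}
\phi_{a_n}(t)=\bigl(\tilde\psi(t)+\chi(\Sigma t)L(g(t))\bigr)
e^{-s^2t^2/2}.
\end{equation*}
At the remaining frequencies we use a truncated linear correction:
\begin{equation*}
\hat N_{s,n}(x)=a_n((-\infty,x])+\frac{i}{2\pi}\int_{\R}e^{-itx}
(1-\chi(\Sigma t))\,g(t)1_{\{|g(t)|\leq1\}}\,e^{-s^2t^2/2}\,\frac{dt}{t}.
\end{equation*}

\begin{thm}
\label{thm-bm}
Let Conditions~\ref{cndlambda} and \ref{cndsigma} hold. Let $s>\Sigma,$
and let $\alpha\in(1,2]$ satisfy $\alpha<s^2/\Sigma^2.$ If $y>0$ and
$\log n+y\leq e^{-C\Lambda}n,$ then with probability at least $1-e^{-y}$
\begin{equation*}
\sup_x\bigl|\hat N_{s,n}(x)-N_s(x)-(Q_s*(P_n-P))((-\infty,x])\bigr|
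\leq C_0e^{C\Lambda}\left(\frac{\log n+y}{n}\right)^{\alpha/2},
\end{equation*}
where $C_0$ depends only on $\alpha$ and $s/\Sigma.$ If the estimator is
computed with $\Lambda_n$ as in Theorem~\ref{thm-dkw}(iii), then for every
triplet of finite activity with $\sigma\leq\Sigma$ the process
$\sqrt n(\hat N_{s,n}-N_s)$ converges in distribution in $\ell^\infty(\R)$
to $\int B(F(\cdot-z))Q_s(dz).$
\end{thm}

Of the assumptions on the triplet in \cite{gug}, only the upper bounds on
$\lambda$ and $\sigma$ remain.

\section{Lower bounds for estimation of $N$ and $N_s$}
\label{sec-lb}

The first result shows that the exponent in the factor $e^{2\lambda}$ of
\eqref{dkw1} cannot be lowered. In particular no inequality of the form
\eqref{dkw2} holds with constants independent of the intensity. The infima
below are over all estimators based on $X_1,\ldots,X_n.$

\begin{thm}
\label{thm-lb1}
For $\Lambda\geq1$ let
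$r_n=\inf_{\bar N}\sup_{\Theta(\Lambda,0)}\ex\|\bar N-N\|_\infty.$ Then
\begin{equation*}
c\,\frac{e^{2\Lambda}}{\sqrt\Lambda}\leq\liminf_{n\to\infty}\sqrt n\,r_n
\leq\limsup_{n\to\infty}\sqrt n\,r_n\leq\sqrt{\pi/2}\;e^{2\Lambda}.
\end{equation*}
\end{thm}

The second shows that $\Sigma$ is the critical bandwidth in
Theorem~\ref{thm-bm}. Its proof uses a high frequency perturbation, as
does that of \cite[Theorem~4.1]{gug}.

\begin{thm}
\label{thm-lb2}
For $\Lambda\geq1$ and $0<s<\Sigma,$ as $n\to\infty,$
\begin{equation*}
\inf_{\bar N}\sup_{\Theta(\Lambda,\Sigma)}\ex\|\bar N-N_s\|_\infty
\geq n^{-s^2/(2\Sigma^2)-o(1)}.
\end{equation*}
\end{thm}

We do not settle the case $s=\Sigma,$ nor the power of $\Lambda$ in
Theorem~\ref{thm-lb1}.

\section{Proofs}
\label{sec-proofs}

We begin with four lemmas. The first recovers a logarithm from
information that holds only in the mean.

\begin{lem}
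\label{loglemma}
There is an absolute constant $C_*$ with the following property. Let
$M\geq1$ and $b\in\R.$ Let $w_\pm$ be continuous on the half-discs
$\{|z|\leq5,\ \pm\Im z\geq0\},$ holomorphic inside, and bounded in modulus
by $M.$ Put
\begin{equation*}
w(t)=ibt+w_+(t)-w_-(t),\qquad \eta=\|e^w-1\|_{L^4[-5,5]}.
\end{equation*}
If $\eta\leq e^{-C_*M},$ then $|b|\leq C_*M,$ and for some integer $k$
\begin{equation*}
\|w-2\pi ik\|_{L^4[-1,1]}\leq e^{C_*M}\eta.
\end{equation*}
If $w_+$ and $w_-$ are real on the imaginary axis, one can take $k=0.$
\end{lem}

\begin{proof}
Replacing $w_\pm(z)$ by $-w_\mp(-z)$ and $b$ by $-b$ if necessary, we may
assume $b\geq0.$ Then $f_+(z)=e^{ibz+w_+(z)}$ and $f_-(z)=e^{w_-(z)}$ are
bounded by $e^M$ on their half-discs. The function
$j=(f_+-f_-)1_{[-5,5]}$ satisfies $\|j\|_4\leq e^M\eta.$ Let $f$ equal
$f_+$ above the real axis and $f_-$ below it. Adding Cauchy's formulae for
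the two half-discs gives, for non-real $z$ with $|z|<5,$
\begin{equation*}
f(z)=E(z)+J(z),\quad
E(z)=\frac1{2\pi i}\oint_{|\zeta|=5}\frac{f(\zeta)\,d\zeta}{\zeta-z},\quad
J(z)=\frac1{2\pi i}\int_{\R}\frac{j(t)\,dt}{t-z}.
\end{equation*}
The function $E$ is holomorphic in the whole disc, and
$|E|,|E'|\leq5e^M$ for $|z|\leq4.$ With
$J^*(t)=\sup_{y\neq0}|J(t+iy)|$ we have
\begin{equation}
\label{cauchy}
|J(z)|\leq\frac{Ce^M\eta}{|\Im z|},\qquad \|J^*\|_4\leq Ce^M\eta.
\end{equation}
The first bound is immediate. For the second, note that in each
half-plane $J$ is the Poisson integral of a linear combination of $j$ and
its Hilbert transform. The Hilbert transform and the Poisson maximal
operator are bounded on $L^4(\R),$ see \cite[Chapters I and III]{garnett}.

We first bound $b.$ If $C_*$ is large, then $|E(-i)|\geq e^{-M}/2.$ One
third of the circle $|z+i|=3$ lies in $\{\Im z\geq1/2\},$ and there
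$|E|\leq Ce^M(e^{-b/2}+\eta).$ Subharmonicity of $\log|E|$ gives
\begin{equation*}
e^{-M}/2\leq Ce^M(e^{-b/2}+\eta)^{1/3}.
\end{equation*}
For large $C_*$ this forces $b\leq CM,$ with $C$ independent of $C_*.$
We may therefore absorb $ibz$ in $w_+,$ replace $M$ by a constant multiple
of itself, and assume $b=0.$

Put $y_0=e^{-2M}/100$ and let $|t|\leq1.$ On the segment from $t-iy_0$ to
$t+iy_0$ the function $E$ varies by at most $e^{-M}/10.$ By
\eqref{cauchy}, $|J(t\pm iy_0)|\leq e^{-M}/10$ if $C_*$ is large. Since
$|f_\pm|\geq e^{-M},$ we obtain
\begin{equation*}
\bigl|\exp\bigl(w_+(t+iy_0)-w_-(t-iy_0)\bigr)-1\bigr|\leq3/10.
\end{equation*}
The set $\{\zeta:|e^\zeta-1|\leq3/10\}$ is covered by the disjoint discs
of radius $1/2$ centred at the points of $2\pi i\mathbb{Z}.$ By
continuity there is a single integer $k$ such that
\begin{equation}
\label{branch}
|w_+(t+iy_0)-w_-(t-iy_0)-2\pi ik|\leq1/2,\qquad |t|\leq1.
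\end{equation}
If $w_\pm$ are real on the imaginary axis, $t=0$ shows that $k=0.$

Suppose $J^*(t)\leq e^{-M}/10.$ Then
$|f_\pm(t\pm iy)/f_\pm(t\pm iy_0)-1|\leq3/10$ for $0<y\leq y_0.$ Continuity
in $y$ gives $|w_\pm(t)-w_\pm(t\pm iy_0)|\leq1/2.$ By \eqref{branch},
$|w(t)-2\pi ik|\leq3/2,$ and hence $|w(t)-2\pi ik|\leq C|e^{w(t)}-1|.$
For all other $t$ we use $|w(t)-2\pi ik|\leq4M+1,$ which also follows from
\eqref{branch}. In both cases
\begin{equation*}
|w(t)-2\pi ik|\leq C|e^{w(t)}-1|+10(4M+1)e^MJ^*(t),
\end{equation*}
and \eqref{cauchy} finishes the proof.
\end{proof}

Let $\tau(x)=(1-|x|)_+.$ For $r>0$ we have
$\tau(x/r)=\int e^{itx}\kappa_r(t)dt,$ where
$\kappa_r(t)=(1-\cos rt)/(\pi rt^2)$ is the Fej\'er density. This density
is at least $r/8$ on $[-1/r,1/r].$ It is bounded by
$(r/2\pi)\min\{1,4/(rt)^2\},$ a symmetric unimodal function of integral
less than two. Therefore
\begin{equation}
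\label{fejer}
\frac14[a]_p^p\leq\sup_{r>0}\int_{\R}|\phi_a(t)|^p\kappa_r(t)dt
\leq2[a]_p^p.
\end{equation}

The next lemma passes from Fourier transforms to distribution functions.
The use of triangular functions for this purpose goes back to Arak, see
\cite{arak}. The proof combines a stopping time construction, of the kind
used for functions of bounded mean oscillation \cite{garnett}, with a
count similar to that for well-separated pair decompositions
\cite{callahan}.

\begin{lem}
\label{tentlemma}
Let $a$ and $b$ be finite signed measures on $\R$ with $a(\R)=0.$ Then
\begin{equation*}
|a*b|_K\leq C\bigl([a]_2\|b\|+\|a\|[b]_2\bigr).
\end{equation*}
\end{lem}

\begin{proof}
Convolving $a$ with a centred normal law does not increase the right-hand
side, and the left-hand side is lower semicontinuous as the variance tends
to zero. So we may assume that $a\neq0$ has no atoms. Its distribution
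function $A$ is then continuous and vanishes at $\pm\infty.$ Put
$\varepsilon=2[a]_2.$ We shall find a finite sum
$A^\circ(x)=\sum_vd_v\tau((x-x_v)/r_v)$ with
\begin{equation}
\label{approx}
\|A-A^\circ\|_\infty\leq9\varepsilon,\qquad \sum_v|d_v|\leq C\|a\|.
\end{equation}
This proves the lemma. Indeed, $(a*b)((-\infty,x])=\int A(x-z)b(dz),$ and
by \eqref{fejer} the integral of any translate of $\tau(\cdot/r)$ with
respect to $b$ is at most $\int|\phi_b|\kappa_r\leq\sqrt2\,[b]_2$ in
modulus.

\emph{Step 1: local means.} For every $r>0$
\begin{equation*}
\int_{\R}(A(x+r)-A(x))^2dx=\iint(r-|z-z'|)_+\,a(dz)a(dz')
=r\int_{\R}|\phi_a|^2\kappa_r\leq r\varepsilon^2.
\end{equation*}
Write $A_I$ for the mean of $A$ over an interval $I.$ For intervals
$I'\subset I$ it follows that
\begin{equation}
\label{means}
(A_{I'}-A_I)^2\leq\frac1{|I||I'|}\int_I\int_I(A(x)-A(x'))^2dx\,dx'
\leq\varepsilon^2\frac{|I|}{|I'|}.
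\end{equation}

\emph{Step 2: active nodes.} Using quantiles of the variation measure of
$a,$ choose a set $S$ of at most $\|a\|/\varepsilon$ points such that $A$
oscillates by at most $\varepsilon$ on each component of $\R\setminus S.$

A node is a pair $v=(x_v,r_v),$ where the level $r_v$ is an integer power
of two and $x_v\in r_v\mathbb{Z}.$ Put
\begin{equation*}
\tau_v(x)=\tau((x-x_v)/r_v),\qquad W_v=[x_v-3r_v,x_v+3r_v],\qquad
U_v=A_{W_v}.
\end{equation*}
A node $p$ is a parent of $v$ if $r_p=2r_v$ and $|x_p-x_v|\leq r_v.$ In
that case $W_v\subset W_p,$ and $|U_v-U_p|\leq2\varepsilon$ by
\eqref{means}. The numbers $\tau_p(x_v)$ sum to one over the parents of
$v.$

Call $v$ active if $S\cap W_v$ contains two points at distance at least
$r_v.$ Then the gaps between consecutive points of $S$ that lie in $W_v$
have total length at least $r_v,$ and each has length at most $6r_v.$ A gap
lies in at most seven windows $W_v$ of any one level. If the gaps have
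lengths $g_1,g_2,\ldots,$ the total number of active nodes is therefore at
most
\begin{equation}
\label{count}
\sum_{r}\frac7r\sum_{i:\,g_i\leq6r}g_i
=7\sum_ig_i\sum_{r\geq g_i/6}\frac1r\leq\frac{84\|a\|}{\varepsilon},
\end{equation}
where $r$ runs over the integer powers of two.

\emph{Step 3: inactive chains.} Let $v_1,\ldots,v_m$ be inactive nodes,
each a parent of the next. We claim that, whatever the length of the
chain,
\begin{equation}
\label{chain}
|U_{v_1}-U_{v_m}|\leq6\varepsilon.
\end{equation}
Write $x=x_{v_m}$ and $r_i=r_{v_i}.$ Since $|x-x_{v_i}|\leq r_i,$ we have
$[x-2r_i,x+2r_i]\subset W_{v_i}.$ Suppose that $S$ has a point in
$[x+r_m,x+2r_1]$ and another in $[x-2r_1,x-r_m].$ The larger of their
distances from $x$ belongs to $[r_i,2r_i]$ for some $i.$ Both points then
lie in $W_{v_i},$ so that $v_i$ is active, a contradiction.

Thus one of the two intervals, say the first, misses $S,$ and $A$
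oscillates by at most $\varepsilon$ on it. It contains the intervals
$I_i=[x+r_i,x+2r_i],$ and $|A_{I_i}-U_{v_i}|\leq\sqrt6\,\varepsilon$ by
\eqref{means}. As $2\sqrt6+1<6,$ this proves \eqref{chain}.

\emph{Step 4: the approximation.} Choose a level $r_0$ so large that no
node of level $r_0$ or higher is active, and $|U_v|\leq\varepsilon$ for all
nodes of level $r_0.$ Set $c_v=0$ at this level. At the lower levels define
successively
\begin{equation*}
\bar c_v=\sum_{p\text{ parent of }v}\tau_p(x_v)c_p,\qquad
c_v=\begin{cases}U_v&\text{if $v$ is active,}\\
\bar c_v&\text{otherwise.}\end{cases}
\end{equation*}
For an inactive $v$ below level $r_0,$ the number $c_v$ is a convex
combination of numbers $c_q,$ where $q$ is active or of level $r_0$ and is
a parent of the first node of an inactive chain ending at $v.$ For such
$q$ we have $|c_q-U_q|\leq\varepsilon,$ and $|U_q-U_v|\leq8\varepsilon$ by
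\eqref{chain}. Hence $|c_v-U_v|\leq9\varepsilon$ for all nodes of level at
most $r_0.$ It follows that $d_v=c_v-\bar c_v$ is at most $11\varepsilon$
in modulus, and it vanishes unless $v$ is active.

Let $A^{(r)}=\sum_{r_v=r}c_v\tau_v$ be the piecewise linear interpolant at
level $r.$ Then $A^{(r_0)}=0$ and
$A^{(r)}-A^{(2r)}=\sum_{r_v=r}d_v\tau_v.$ For all small $r,$ therefore,
$A^{(r)}$ equals the finite sum $A^\circ=\sum_{v\text{ active}}d_v\tau_v.$
Letting $r\to0$ and using the uniform continuity of $A,$ we get the first
bound in \eqref{approx}. The second follows from \eqref{count}.
\end{proof}

The third lemma explains the degree of the polynomial $L$: a term of
order four is a convolution of two terms of order two.

\begin{lem}
\label{taylorlemma}
Let $M\geq1,$ and let $h,\xi$ be signed measures on $\R$ of total mass
zero with $\|h\|\leq M$ and $\|\xi\|\leq e^M.$ Put
\begin{equation*}
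R=L\bigl(\exp(h)*(\delta_0+\xi)-\delta_0\bigr)-h-\xi.
\end{equation*}
Then $|R|_K+[R]_2\leq e^{CM}\bigl([h]_4^2+[\xi]_4^2+|\xi*\xi|_K\bigr).$
\end{lem}

\begin{proof}
Since $L(z)=\log(1+z)+O(z^4)$ near zero, we have the identity of entire
functions
\begin{equation*}
L(e^u(1+v)-1)-u-L(v)=\sum_{i+j\geq4}c_{ij}u^iv^j.
\end{equation*}
The first term on the left is a linear combination of $e^{mu}(1+v)^m,$
$0\leq m\leq3.$ So $c_{ij}=0$ for $j>3,$ and $|c_{ij}|\leq C3^i/i!.$
Substituting measures gives
\begin{equation*}
R=-\xi*\xi*(\delta_0/2-\xi/3)+\sum_{i+j\geq4}c_{ij}\,h^{*i}*\xi^{*j}.
\end{equation*}
The first term is bounded by means of \eqref{norms}. Each monomial in the
sum can be written as $a*b*a',$ where $a$ and $b$ are convolutions of two
factors from $\{h,\xi\}$ and $\|a'\|\leq M^ie^{3M}.$ Here $a(\R)=0,$
$\|a\|,\|b\|\leq e^{2M},$ and $[a]_2,[b]_2\leq[h]_4^2+[\xi]_4^2.$ By
Lemma~\ref{tentlemma} and \eqref{norms}, both norms of the monomial are at
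most $CM^ie^{5M}([h]_4^2+[\xi]_4^2).$ It remains to sum over $i$ and $j.$
\end{proof}

In the upper bounds the remainders will be controlled by the single
random variable
\begin{equation*}
V_n=[Z]_4^2+|Z*Z|_K+n^{-2},\qquad Z=P_n-P.
\end{equation*}

\begin{lem}
\label{emplemma}
For any probability measure $P$ on $\R^d$ and any $y>0,$
\begin{equation*}
\pr\bigl(V_n>C(d\log n+y)/n\bigr)\leq e^{-y}.
\end{equation*}
\end{lem}

\begin{proof}
Put $q=2+d\log n+y.$ By Markov's inequality it suffices to show that
$\|V_n\|_{L^q}\leq Cq/n.$ All suprema below can be restricted to countable
sets. Let $\omega_i,\omega_i'$ be independent random signs. We use Bonami's
inequality: a polynomial $f$ of degree at most $m$ in such signs satisfies
$\|f\|_{L^q}\leq q^{m/2}\|f\|_{L^2},$ see \cite[Theorem~9.21]{odonnell}.
Since $n^{Cd/q}\leq e^C,$ the maximum modulus of $n^{Cd}$ such polynomials
has $L^q$ norm at most a constant times $q^{m/2}$ times their largest
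$L^2$ norm. We also use Sauer's lemma, by which half-spaces cut at most
$(m+1)^{d+1}$ subsets from $m$ points of $\R^d.$

Let $Z_\omega=n^{-1}\sum_i\omega_i\delta_{X_i}.$ By symmetrisation
\cite[Lemma~2.3.1]{vaart}, the $L^{4q}$ norm of $[Z]_4$ is at most twice
that of $[Z_\omega]_4.$ From \eqref{fejer} and
$\tau(x)=\int_0^11_{\{|x|\leq z\}}dz$ we get
\begin{equation*}
[Z_\omega]_4^4\leq\frac4{n^4}\sup_{u,r}\Bigl|\sum_{i,j,k,l}
\omega_i\omega_j\omega_k\omega_l\,
1_{\{|\langle u,X_i+X_j-X_k-X_l\rangle|\leq r\}}\Bigr|.
\end{equation*}
Given the sample, there are at most $n^{Cd}$ different sums. Products of
signs have nonnegative expectation, so the second moment of each sum is at
most $\ex(\sum_i\omega_i)^8\leq Cn^4.$ Thus $[Z_\omega]_4^4$ has $L^q$
norm at most $Cq^2/n^2,$ and $[Z]_4^2$ has $L^q$ norm at most $Cq/n.$

For a half-space $H$ put
$f_H(x,x')=((\delta_x-P)*(\delta_{x'}-P))(H).$ Then $|f_H|\leq2$ and
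\begin{equation*}
|Z*Z|_K\leq\frac2n+\frac1{n^2}\sup_H\Bigl|\sum_{i\neq j}f_H(X_i,X_j)\Bigr|.
\end{equation*}
By the decoupling inequality \cite[Theorem~3.1.1]{delapena}, the $L^q$
norm of the supremum is at most an absolute constant times that obtained
on replacing the second argument by an independent copy $X_j'$ of $X_j.$
Symmetrising in each of the two samples, we bound it by a constant times
the $L^q$ norm of
\begin{equation*}
\sup_H\Bigl|\sum_{i\neq j}\omega_i\omega_j'1_H(X_i+X_j')\Bigr|.
\end{equation*}
Given the samples, this is a maximum of at most $n^{Cd}$ polynomials of
degree two, each of $L^2$ norm at most $n.$ Its $L^q$ norm is at most
$Cqn,$ as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Lemma~\ref{emplemma} it suffices to prove two deterministic statements:
for every sample
\begin{equation}
\label{determ}
|R_n|_K+[R_n]_2\leq e^{C\Lambda}V_n,
\end{equation}
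and $\tilde\gamma=\gamma$ if $V_n\leq e^{-C_1\Lambda},$ where $C_1$ is a
large absolute constant. Since $\|R_n\|\leq e^{C\Lambda}$ always,
\eqref{determ} is trivial when $V_n>e^{-C_1\Lambda}.$ Assume therefore that
$V_n\leq e^{-C_1\Lambda}.$

The true triplet is a competitor in \eqref{mindist}, so
\begin{equation}
\label{fit}
[P-\tilde P]_4\leq2[Z]_4+1/n\leq3\sqrt{V_n}.
\end{equation}
Let $w=\psi-\tilde\psi.$ Then $|e^w-1|\leq e^{2\Lambda}|\phi-\tilde\phi|.$
For any $T>0$ the function $t\mapsto w(Tt)$ has the form required in
Lemma~\ref{loglemma}, with $M=4\Lambda,$ $b=T(\gamma-\tilde\gamma)$ and
\begin{equation}
\label{split}
w_\pm(z)=\pm\int_{\{\pm x>0\}}(e^{iTzx}-1)(\nu-\tilde\nu)(dx).
\end{equation}
These functions are real on the imaginary axis. By \eqref{fit},
$\eta\leq Ce^{2\Lambda}\sqrt{V_n}$ for every $T,$ so the lemma applies if
$C_1$ is large. It gives $T|\gamma-\tilde\gamma|\leq C\Lambda$ for all
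$T,$ whence $\tilde\gamma=\gamma.$ Thus $w$ is the Fourier transform of
$h=\ell-\tilde\ell,$ and the lemma also gives
\begin{equation*}
[h]_4\leq e^{C\Lambda}\sqrt{V_n}.
\end{equation*}

Put $\xi=P^{-1}*Z.$ Then $\tilde P^{-1}*P_n=\exp(h)*(\delta_0+\xi),$ so
$R_n$ is the measure $R$ of Lemma~\ref{taylorlemma}. We have
$\|h\|\leq4\Lambda,$ $\|\xi\|\leq2e^{2\Lambda},$ and by \eqref{norms}
$[\xi]_4^2+|\xi*\xi|_K\leq e^{4\Lambda}V_n.$ Lemma~\ref{taylorlemma} now
yields \eqref{determ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dkw}]
Massart's inequality \cite{massart} states that
$\pr(|Z|_K>x)\leq2e^{-2nx^2}$ for every $P$ and $x>0.$ Together with
$|P^{-1}*Z|_K\leq e^{2\lambda}|Z|_K$ and Theorem~\ref{thm-main} it gives
\eqref{dkw1}. For \eqref{dkw2} we must show that
$\pr(\|\hat N_n-N\|_\infty>e^{C\Lambda}\sqrt{y/n})\leq3e^{-y}.$ This is
trivial for $y\leq1.$ For $1\leq y\leq n$ it follows from \eqref{dkw1},
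because $(\log n+y)/n\leq2\sqrt{y/n}.$ For $y>n$ it holds because
$\|\hat\ell_n-\ell\|\leq e^{C\Lambda}.$

By \cite{kmt} and the quantile transformation, the sample and a Brownian
bridge $B_n$ can be constructed so that for all $y>0$
\begin{equation*}
\pr\Bigl(\sup_x|\sqrt n\,Z((-\infty,x])-B_n(F(x))|>
C(\log n+y)/\sqrt n\Bigr)\leq e^{-y}.
\end{equation*}
Convolving with $P^{-1}$ and applying Theorem~\ref{thm-main} gives (ii).
In (iii) we have $\lambda\leq\Lambda_n$ for all large $n,$ and
$e^{C\Lambda_n}=n^{o(1)}.$ So (iii) follows from (ii) with $y=\log n.$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-density}]
We have
$\phi_{\hat\nu_n}-\phi_\nu=\phi_Z/\phi+\phi_{R_n}+\hat\lambda_n-\lambda.$
For each $t,$ $\ex|\phi_Z(t)/\phi(t)|^2\leq e^{4\Lambda}/n.$ By
Theorem~\ref{thm-main} and \eqref{dkw2}, both $\ex[R_n]_2^2$ and
$\ex(\hat\lambda_n-\lambda)^2$ are at most $e^{C\Lambda}/n.$ By Parseval's
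identity the risk is at most $e^{C\Lambda}T/n+KT^{-2\beta}.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-multi}]
The map $a\mapsto a^u$ commutes with convolution. The laws $P^u$ and
$\tilde P^u$ correspond to triplets in $\Theta(\Lambda,0),$ with associated
measures $\ell^u$ and $\tilde\ell^u.$ The proof of \eqref{determ} used the
definition of $\tilde\theta$ only through \eqref{fit}, which now holds in
all directions simultaneously. Hence $|R_n^u|_K\leq e^{C\Lambda}V_n$ for
all $u,$ and Lemma~\ref{emplemma} gives the first assertion. The second
follows from $\ex|Z|_K\leq C\sqrt{d/n},$ the usual bound for a class of
Vapnik--Chervonenkis dimension $d+1,$ see
\cite[Theorems 2.6.4 and 2.14.1]{vaart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bm}]
By a change of scale we may take $\Sigma=1.$ In view of
Lemma~\ref{emplemma} it suffices to bound the supremum by
$C_0e^{C\Lambda}V_n^{\alpha/2}$ when $V_n\leq e^{-C_1\Lambda},$ with $C_1$
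a large absolute constant. Inequality \eqref{fit} still holds. Put
\begin{equation*}
w=\psi-\tilde\psi,\qquad \zeta=\phi_Z/\phi,\qquad b=\gamma-\tilde\gamma,
\qquad a=\sigma^2-\tilde\sigma^2.
\end{equation*}
Then $1+g=e^w(1+\zeta),$ $|a|\leq1,$ and both $|\phi(t)|$ and
$|\tilde\phi(t)|$ are at least $e^{-2\Lambda-t^2/2}.$ By Fourier inversion
the function to be bounded is $I+II.$ Here $I$ is the distribution
function of the measure with Fourier transform
$\chi\,(L(g)-w-\zeta)e^{-s^2t^2/2},$ and
\begin{equation*}
II(x)=\frac i{2\pi}\int_{\R}e^{-itx}(1-\chi)
\bigl(g1_{\{|g|\leq1\}}-w-\zeta\bigr)e^{-s^2t^2/2}\,\frac{dt}t.
\end{equation*}

We first treat $I.$ For $0<T\leq1$ apply Lemma~\ref{loglemma} to $w(Tt),$
with $M=C\Lambda$ and with $-aT^2z^2/2$ added to $w_+$ in \eqref{split}.
This gives
\begin{equation}
\label{low}
|b|\leq C\Lambda,\qquad
\sup_{0<T\leq1}\|w(T\,\cdot)\|_{L^4[-1,1]}\leq e^{C\Lambda}\sqrt{V_n}.
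\end{equation}
Define measures $h$ and $\xi$ of mass zero by $\phi_h(t)=\chi(t/2)w(t)$ and
$\phi_\xi(t)=\chi(t/2)\zeta(t).$ By \eqref{low}, $\|h\|\leq C\Lambda$ and
$[h]_4\leq e^{C\Lambda}\sqrt{V_n}.$ The functions
$\chi(t/2)e^{\sigma^2t^2/2},$ $\sigma\leq1,$ are supported in $[-1,1]$ and
have uniformly bounded second derivatives. Hence $\chi(t/2)/\phi(t)$ is
the Fourier transform of a measure of norm at most $Ce^{2\Lambda}.$ It
follows that $\|\xi\|\leq e^{C\Lambda}$ and
$[\xi]_4^2+|\xi*\xi|_K\leq e^{C\Lambda}V_n.$ On the support of $\chi$ we
have $\chi(t/2)=1,$ and so $L(g)-w-\zeta=\phi_R$ there, with $R$ as in
Lemma~\ref{taylorlemma}. Consequently
\begin{equation*}
\|I\|_\infty\leq C|R|_K\leq e^{C\Lambda}V_n\leq e^{C\Lambda}V_n^{\alpha/2}.
\end{equation*}

To treat $II$ we show that for every integer $m\geq1$
\begin{equation}
\label{high}
\|w\|_{L^4[-m,m]}+\|\zeta\|_{L^4[-m,m]}
\leq e^{C(\Lambda+m)}e^{m^2/2}\sqrt{V_n}.
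\end{equation}
For $\zeta$ this is clear. By \eqref{fit} the same bound holds for
$\eta_m=\|e^w-1\|_{L^4[-m-5,m+5]}.$ It remains to prove that
$\|w\|_{L^4[-m,m]}\leq e^{C(\Lambda+m)}\eta_m.$ As $|w|\leq C\Lambda m^2$
on $[-m,m],$ we may assume $\eta_m\leq e^{-C_2(\Lambda+m)}$ with a large
absolute constant $C_2.$

For an integer $j$ with $|j|\leq m$ write $w(j+t)=c_j+v_+(t)-v_-(t),$ where
$c_j=ibj-aj^2/2$ and
\begin{align*}
v_+(z)&=ibz-a(jz+z^2/2)+\int_{\{x>0\}}(e^{i(j+z)x}-1)(\nu-\tilde\nu)(dx),\\
v_-(z)&=-\int_{\{x<0\}}(e^{i(j+z)x}-1)(\nu-\tilde\nu)(dx).
\end{align*}
On their half-discs $|v_\pm|\leq C(\Lambda+m).$ Since $\eta_m$ is small,
$|\Re w|\leq1$ at some point of $[j-1,j+1].$ Hence
$|\Re c_j|\leq C(\Lambda+m).$ After subtracting an integer multiple of
$2\pi i$ we can absorb $c_j$ in $v_+.$ Lemma~\ref{loglemma} then provides
integers $k_j,$ with $k_0=0,$ such that
\begin{equation*}
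\|w-2\pi ik_j\|_{L^4[j-1,j+1]}\leq e^{C(\Lambda+m)}\eta_m\leq1.
\end{equation*}
Consecutive intervals overlap in an interval of length one, so all $k_j$
are zero. Summing over $j$ proves \eqref{high}.

From $1+g=e^w(1+\zeta)$ we obtain
\begin{equation*}
\bigl|g1_{\{|g|\leq1\}}-w-\zeta\bigr|\leq C(|w|+|\zeta|)^\alpha.
\end{equation*}
Indeed, if $|w|+|\zeta|\leq1/4,$ then $|g|\leq1$ and the left-hand side is
at most $C(|w|+|\zeta|)^2.$ Otherwise it is at most $5(|w|+|\zeta|).$ Since
$1-\chi$ vanishes on $[-1/4,1/4],$ H\"older's inequality and \eqref{high}
give
\begin{equation*}
\|II\|_\infty\leq e^{C\Lambda}V_n^{\alpha/2}\sum_{m\geq1}
\exp\left(Cm+\frac{\alpha m^2}2-\frac{s^2(m-1)^2}2\right).
\end{equation*}
The series converges because $\alpha<s^2.$ This proves the expansion.

With $\Lambda=\Lambda_n$ and $y=\log n$ the remainder is
$n^{-\alpha/2+o(1)}=o(n^{-1/2}).$ The limit theorem follows by convolving
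the coupling in the proof of Theorem~\ref{thm-dkw} with $Q_s.$
\end{proof}

Both lower bounds use the two-point method
\cite[Section~2.2 and Theorem~2.2]{tsyb}. If two laws of $X_1$ have
densities $p_\pm$ with $n\int(\sqrt{p_+}-\sqrt{p_-})^2\leq1,$ then the
minimax risk is at least an absolute constant times the distance between
the two targets.

\begin{proof}[Proof of Theorem \ref{thm-lb1}]
The upper bound follows from Theorem~\ref{thm-main}, since Massart's
inequality gives $\ex|Z|_K\leq\sqrt{\pi/(2n)}.$

For the lower bound put $\lambda=\Lambda-1/2,$ let $P$ be the Poisson law
with mean $\lambda,$ and set
\begin{equation*}
h=\sum_{k\geq0}\frac{(-2\lambda)^k}{k!}\,\delta_k-e^{-2\lambda}\delta_0.
\end{equation*}
Then $h(\R)=0$ and $h*P=fP,$ where $f(k)=(-1)^k-e^{-2\lambda}.$ Note that
$|f|\leq2$ and $\int f^2dP\leq1.$ Let $h^\pm$ be the positive and negative
parts of the restriction of $h$ to $\{1,2,\ldots\}.$ With
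$\varepsilon=n^{-1/2},$ the triplets
$(0,0,\lambda\delta_1+\varepsilon h^\pm)$ belong to $\Theta(\Lambda,0)$ for
large $n.$ Their measures $\ell_\pm$ differ by $\varepsilon h,$ and by
Stirling's formula
\begin{equation*}
|\varepsilon h|_K\geq\frac\varepsilon2\max_{k\geq1}\frac{(2\lambda)^k}{k!}
\geq\frac{ce^{2\Lambda}}{\sqrt{\Lambda n}}.
\end{equation*}

Let $P_\pm$ be the two laws and $p_\pm(k)$ their point masses. We have
$P_+=P_-*\exp(\varepsilon h)$ and $P_-=G*P,$ where $G$ is a probability
measure tending to $\delta_0$ in total variation. Thus
\begin{equation*}
p_+(k)-p_-(k)=\varepsilon\,(G*(fP))(\{k\})+\varepsilon^2b_\varepsilon(k).
\end{equation*}
The first term is at most $2\varepsilon p_-(k)$ in modulus. Both $p_-(k)$
and $|b_\varepsilon(k)|$ are bounded by the summable sequence
$m(k)=(P*\exp(2|h|))(\{k\}),$ where $|h|$ is the variation measure of $h.$
According to which of the two terms is larger, we use one or the other
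entry of the minimum in
\begin{equation*}
(\sqrt{p_+}-\sqrt{p_-})^2\leq
\min\left\{\frac{(p_+-p_-)^2}{p_-},\,|p_+-p_-|\right\}
\leq16\varepsilon^2m.
\end{equation*}
By dominated convergence,
$n\sum_k(\sqrt{p_+(k)}-\sqrt{p_-(k)})^2\to\frac14\int f^2dP\leq\frac14.$
The two-point method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lb2}]
Take $\Sigma=1.$ For an integer $T\geq1$ let
$v(x)=\kappa_1(x)\cos((T+1)x).$ Consider the triplets with $\gamma=0,$
$\sigma=1$ and L\'evy densities $\rho_\pm=\kappa_1\pm v.$ These are
nonnegative, have mass one, and have Fourier transforms
$\tau(t)\pm\tau(|t|-T-1)/2.$ Let $p_\pm$ be the densities of $X_1.$

The function $(1-\cos x)(1-\cos((T+1)x))$ has integral $2\pi$ over every
interval of length $2\pi.$ Considering the event of exactly one jump, we
obtain $p_-(x)\geq c/(1+x^2).$ The difference $D$ of the two
characteristic functions is Lipschitz and vanishes outside
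$\{T\leq|t|\leq T+2\}.$ Almost everywhere $|D|+|D'|\leq CTe^{-T^2/2}.$ By
Parseval's identity
\begin{equation*}
\int(\sqrt{p_+}-\sqrt{p_-})^2\leq C\int(1+x^2)(p_+-p_-)^2dx
\leq CT^2e^{-T^2}.
\end{equation*}
Let $T$ be the least integer for which the right-hand side is at most
$1/n.$ Then $T^2=(1+o(1))\log n.$

The two functions $N_s$ differ by the distribution function of a measure
$\mu$ with $\phi_\mu(t)=\tau(|t|-T-1)e^{-s^2t^2/2}.$ The total variation of
the function $v$ is at most $CT.$ Integration by parts and Parseval's
identity give
\begin{equation*}
CT|\mu|_K\geq\int v\,d\mu
=\frac1{4\pi}\int_{\R}\tau(|t|-T-1)^2e^{-s^2t^2/2}dt
\geq ce^{-s^2(T+2)^2/2}.
\end{equation*}
Hence $|\mu|_K\geq n^{-s^2/2-o(1)},$ and the two-point method applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arak} T.V.~Arak and A.Yu.~Zaitsev. Uniform limit theorems for sums
of independent random variables. \emph{Proc. Steklov Inst. Math.}, 174,
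1988.

\bibitem{belomestny} D.~Belomestny and M.~Rei{\ss}. Spectral calibration of
exponential L\'evy models. \emph{Finance Stoch.}, 10:449--474, 2006.

\bibitem{bertsekas} D.P.~Bertsekas and S.E.~Shreve. \emph{Stochastic
Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{bugr} B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation
problem for Poisson random sums. \emph{Ann. Statist.}, 31:1054--1074, 2003.

\bibitem{callahan} P.B.~Callahan and S.R.~Kosaraju. A decomposition of
multidimensional point sets with applications to $k$-nearest-neighbors and
$n$-body potential fields. \emph{J. ACM}, 42:67--90, 1995.

\bibitem{coca} A.J.~Coca. Efficient nonparametric inference for discretely
observed compound Poisson processes. \emph{Probab. Theory Related Fields},
170:475--523, 2018.

\bibitem{cocaadapt} A.J.~Coca. Adaptive nonparametric estimation for
compound Poisson processes robust to the discrete-observation scheme.
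arXiv:1803.09849, 2018.

\bibitem{delapena} V.H.~de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From
Dependence to Independence}. Springer, 1999.

\bibitem{duvalkappus} C.~Duval and J.~Kappus. An adaptive procedure for
Fourier estimators: illustration to deconvolution and decompounding.
arXiv:1802.05104, 2018.

\bibitem{dkw} A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz. Asymptotic minimax
character of the sample distribution function and of the classical
multinomial estimator. \emph{Ann. Math. Statist.}, 27:642--669, 1956.

\bibitem{vanes} B.~van Es, S.~Gugushvili and P.~Spreij. A kernel type
nonparametric density estimator for decompounding. \emph{Bernoulli},
13:672--694, 2007.

\bibitem{garnett} J.B.~Garnett. \emph{Bounded Analytic Functions}. Academic
Press, 1981.

\bibitem{gug} S.~Gugushvili. Nonparametric estimation of the characteristic
triplet of a discretely observed L\'evy process. arXiv:0807.3469, 2008.

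\bibitem{kmt} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of
partial sums of independent RV's, and the sample DF.~I. \emph{Z. Wahrsch.
Verw. Gebiete}, 32:111--131, 1975.

\bibitem{massart} P.~Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.},
18:1269--1283, 1990.

\bibitem{neumannreiss} M.H.~Neumann and M.~Rei{\ss}. Nonparametric
estimation for L\'evy processes from low-frequency observations.
\emph{Bernoulli}, 15:223--248, 2009.

\bibitem{nicklreiss} R.~Nickl and M.~Rei{\ss}. A Donsker theorem for L\'evy
measures. \emph{J. Funct. Anal.}, 263:3306--3332, 2012.

\bibitem{nicklsohl} R.~Nickl and J.~S\"ohl. Bernstein--von Mises theorems
for statistical inverse problems II: compound Poisson processes.
\emph{Electron. J. Stat.}, 13:3513--3571, 2019.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

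\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible
Distributions}. Cambridge University Press, 1999.

\bibitem{trabs} M.~Trabs. Information bounds for inverse problems with
application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri
Poincar\'e Probab. Stat.}, 51:1620--1650, 2015.

\bibitem{tsyb} A.B.~Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\bibitem{vaart} A.W.~van der Vaart and J.A.~Wellner. \emph{Weak Convergence
and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
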